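# THE LIMITS OF HIGH-DIMENSIONAL HETEROSCEDASTICITY TESTING VIA ASYMPTOTIC EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how much a high-dimensional linear model reveals about its variance coefficients $\gamma$ when the mean cannot be estimated consistently. The design and the errors are Gaussian, while the design covariance, the dimension and the set of mean vectors are general. Let $\mu$ be the limiting minimax prediction risk. We show that, over classes of radius $o(n^{-1/4})$ and vanishing Gaussian width, inference on $\gamma$ is asymptotically equivalent to ordinary linear regression with coefficient vector $\sqrt2(1-\mu)\gamma$. This gives the minimax power for the coordinatewise hypothesis of Zhou and Zou (2023) and the sharp detection boundary for sparse heteroscedasticity. For dense heteroscedasticity, with a standard design, $n/p\to\delta$ and $|\gamma|^2=h/\sqrt n$, the minimax power tends to $\Phi\{(1-\mu)^2h\sqrt{2(3+\delta)}-z_\alpha\}$. We construct procedures that attain these limits.

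## 1. Introduction

Whether the error variance depends on the covariates is one of the first questions asked of a regression model. For fixed dimension $p$, it is answered by the tests of Breusch and Pagan (1979) and Newey and Powell (1987), in the model

$$Y_i=X_i\beta+\sigma(X_i\gamma)\varepsilon_i,\qquad i=1,\dots,n .\tag{1.1}$$

With Gaussian errors and fixed $p$, not knowing $\beta$ costs no power asymptotically. When $p$ is comparable to $n$ or larger, the residuals need not approximate the errors, and this conclusion fails.

Several tests have been proposed for large $p$. For a Gaussian design and Gaussian errors, Li and Yao (2019) obtained the null distribution of a coefficient-of-variation test when $p<n$. Shinkyu (2022) extended it to Lasso residuals when $\beta$ has $o(\sqrt n/\log^2p)$ nonzero components. Shah and Bühlmann (2018) gave general goodness-of-fit tests based on Lasso residuals. Zhou and Zou (2023) considered $n/p\to\delta\in(0,1]$ and tested $\gamma_j=0$ by contrasting two expectile estimators computed by approximate message passing. Zhou, Venkataramanan and Zou (2026) described the Huber estimator under (1.1) when $\delta>1$.

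These papers study particular procedures. Zhou and Zou (2023) observed that their power drops sharply as $\beta$ becomes less sparse, suggested that every test would share this difficulty, and left open the best choice and combination of expectile levels. Behind these points is the question of the largest power that any method can have. The optimality results that we know do not answer it. Janková and van de Geer (2018) derived efficiency bounds for sparse models with a consistently estimable nuisance parameter. Kotekal and Kundu (2025) found minimax rates for testing heteroscedasticity in nonparametric regression. Sharp detection boundaries are known for the *mean* of a linear model (Ingster, Tsybakov and Verzelen, 2010; Arias-Castro, Candès and Plan, 2011).

We answer the question for Gaussian errors, for the whole vector $\gamma$ at once. The unknown mean acts through a single number $\mu\in[0,1]$, the minimax risk of estimating $X\beta$. Theorem 1 shows that (1.1) and the linear model

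$$Y^\circ=\sqrt2\,(1-\mu)X\gamma+N(0,I_n)$$

can be simulated from one another, up to an arbitrarily small change of the constant. Sharp results for linear regression therefore become sharp results about heteroscedasticity. The equivalence ends at $|\gamma|\asymp n^{-1/4}$, where dense alternatives become detectable. Theorem 2 gives the exact minimax power at that scale.

The main difficulty is the lower bound. The least favorable prior for $\beta$ is unknown and need not have a product form. Moreover, the alternatives are not contiguous to the null: the log-likelihood ratio can be almost as large as $\sqrt n$, and it must be approximated within $o(1)$. We split the posterior of the errors into sub-Gaussian pieces and show that each piece, after a random rotation, affects the likelihood as Gaussian noise would.

Section 2 states the model and the assumptions. Section 3 presents the reduction and the equivalence theorem, and Section 4 derives the optimal tests. Section 5 concludes. Appendix A discusses the assumptions, Appendix B contains the proofs, and Appendix C collects auxiliary lemmas.

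## 2. Heteroscedastic linear regression

Let $X$ be the $n\times p$ matrix with rows $X_i$. We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The Hermite polynomials $H_2(x)=x^2-1$, $H_3(x)=x^3-3x$ and $H_4(x)=x^4-6x^2+3$ act on vectors componentwise. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

We normalize (1.1) so that the average error variance is one:

$$Y=X\beta+e,\qquad e_i=v(X_i\gamma)^{1/2}\varepsilon_i,\qquad v(t)=\frac{\sigma^2(t)}{\mathbb E\,\sigma^2(X_1\gamma)} .\tag{2.1}$$

The law of $(X,Y)$ is denoted by $\mathbb P_{\beta,\gamma}$.

**(A1)** The $X_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\ne0$. The $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of $X$.

**(A2)** The function $\sigma$ is twice continuously differentiable near zero, $\sigma(0)=\sigma'(0)=1$, and $|\sigma(t)|\le Ce^{C|t|}$.

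Both $\sigma(t)=1+t$ and $\sigma(t)=e^t$ are allowed. The dimension $p$ and the matrix $\Sigma$ may depend on $n$ in any way. We put $\|\gamma\|_\Sigma^2=\gamma^\top\Sigma\gamma$.

### 2.1 Prediction risk under homoscedasticity

The mean vector lies in a nonempty set $\Theta=\Theta_n\subset\mathbb R^p$. In the homoscedastic model $Y=X\beta+\sqrt t\,\varepsilon$, the minimax prediction risk is

$$R_n(t)=\inf_{\hat\theta}\sup_{\beta\in\Theta}\frac1n\,\mathbb E|\hat\theta(X,Y)-X\beta|^2 .$$

Estimators take values in $\mathbb R^n$ and may be randomized.

**(A3)** There is a number $\mu$ with $\lim_{t\to1}\limsup_n|R_n(t)-\mu|=0$.

**(A4)** At noise variance $t=2$, some estimator $\check\beta$ and some constant $B$ satisfy $\sup_{\beta\in\Theta}\mathbb P(\|\check\beta-\beta\|_\Sigma>B)\to0$.

Neither sparsity nor convexity is assumed. For a cone, $R_n(t)=tR_n(1)$, so (A3) only asks that $R_n(1)$ converge. Assumption (A4) holds whenever $\Theta$ is bounded in $\|\cdot\|_\Sigma$. Three standard examples illustrate $\mu$.

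1. If $\Theta=\mathbb R^p$, $\Sigma$ is nonsingular and $n/p\to\delta>1$, then $\mu=1/\delta$.

2. Let $\Theta$ consist of all $s_0$-sparse vectors. For any $\Sigma$, best-subset least squares gives $R_n(1)\le Cs_0\log(ep/s_0)/n$ (Raskutti, Wainwright and Yu, 2011). It satisfies (A4) if $s_0\log(ep/s_0)\le cn$ for a small constant $c$. In particular, $\mu=0$ when $s_0\log(ep/s_0)=o(n)$.

3. Let $\Theta=\{|\beta|\le B\}$, $\Sigma=I$ and $n/p\to\delta\in(0,\infty)$. The usual argument with ridge regression and a Gaussian prior (compare Dicker, 2016) shows that $\mu\in(0,1)$ solves $\mu\{1+\delta B^2(1-\mu)\}=B^2(1-\mu)$. For $p=2n$ and $B=1$, this gives $1-\mu\approx0.56$.

## 3. Reduction to linear regression

Let $\mathbb Q_{\lambda,\gamma}$ be the law of $(X,\lambda X\gamma+\varepsilon)$. The variance coefficients range over a set $\Gamma=\Gamma_n$ with the following property.

**(A5)** $\sup_{\gamma\in\Gamma}\|\gamma\|_\Sigma=o(n^{-1/4})$ and $\Omega_n:=\mathbb E\sup_{\gamma\in\Gamma}|X_1\gamma|\to0$.

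For example, (A5) holds for the $k$-sparse vectors in a $\|\cdot\|_\Sigma$-ball of radius $o(n^{-1/4})$ whenever $k\log(ep/k)=O(\sqrt n)$.

### 3.1 The algorithm

For a unit vector $u\in\mathbb R^n$, put $\tilde u=\sqrt n\,u$ and

$$\psi(u)=\frac{(I-uu^\top)H_2(\tilde u)}{|(I-uu^\top)H_2(\tilde u)|},\qquad Y^\dagger=\chi\,\psi(u)+g\,u .\tag{3.1}$$

Here $\chi\ge0$ with $\chi^2\sim\chi^2_{n-1}$, and $g\sim N(0,1)$; both are drawn independently of everything else.

The algorithm uses an estimator $\hat\theta$ of $X\beta$. We always replace it by $O^\top\hat\theta(OX,OY)$, where $O$ is an independent Haar orthogonal matrix. This makes it rotation equivariant in law and does not change the distribution of its loss under homoscedasticity. Fix $\eta>0$ and $\lambda>0$, and draw independent $Z,Z'\sim N(0,I_n)$.

**Step 1. Compute residuals.** Let $Y'=Y+\eta Z$. Let $r$ be the projection of $Y'-\hat\theta(X,Y')$ onto the closed convex set
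$$\mathcal C=\Big\{x\in\mathbb R^n:\ \sup_{\gamma\in\Gamma}|x\cdot X\gamma|\le\sqrt{n\Omega_n}\Big\}.$$
Put $u=r/|r|$. Here and below, $u$ is drawn uniformly if $r=0$.

**Step 2. Estimate the attenuation.** Put $\hat q=(u\cdot Z)^2/(n\eta^2)$ and $\vartheta=\min\{1,\lambda/(\sqrt2\,\hat q)\}$.

**Step 3. Form the synthetic sample.** Put $Y^\circ=\vartheta Y^\dagger+\sqrt{1-\vartheta^2}\,Z'$. Return $(O'X,O'Y^\circ)$, where $O'$ is a new Haar orthogonal matrix.

### 3.2 Asymptotic analysis of the residual direction

The first lemma shows that $\mu$, although defined by an expectation, is a sharp threshold for the loss.

**Lemma 1.** *Assume (A1), (A3) and (A4), and consider the homoscedastic model.*

*(a) For every $\epsilon>0$ and every noise variance sufficiently close to one, some estimator satisfies $|\hat\theta-X\beta|^2\le n(\mu+\epsilon)$ w.h.p., uniformly over $\Theta$.*

*(b) For every $a\in(0,\mu)$ there are $c>0$ and finitely supported priors $\pi_n$ on $\Theta$ with the following property. At noise variance one and for large $n$, every estimator satisfies $\mathbb P_{\pi_n}(|\hat\theta-X\beta|^2\le na)\le e^{-cn}$.*

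The second lemma describes an arbitrary equivariant residual direction under heteroscedasticity. Put $\rho=\|\gamma\|_\Sigma$ and $w=X\gamma=\rho W$. If $\rho=0$, let $W$ be any fixed linear combination of the columns of $X$ with $N(0,1)$ entries.

Let $M$ be a matrix whose columns include the columns of $X$, the vector $e$ and a unit vector $u$, and let $S$ be a discrete label. We call $(M,S)$ an *invariant construction* if

- it is generated from $(X,e)$ by a randomized rule that does not involve $\gamma$;
- when $\gamma=0$, $(OM,S)$ has the law of $(M,S)$ for every orthogonal $O$.

Let $U=(U_1,U_2,U_3)$ be the Gram–Schmidt frame of $(W,e,u)$, with $U_3$ drawn uniformly in the orthogonal complement if $u\in\mathrm{span}(W,e)$. Let $\mathcal G$ be generated by $S$ and the Gram matrix of $(M,U)$, and put $b=U^\top u$. Denote the rows of $\sqrt n\,U$ by $\tilde U_i$. Finally, let $V$ be the matrix with i.i.d. rows $V_i=(W_i,e_i,z_i)$, where $z\sim N(0,I_n)$ is independent, and let $N\sim N(0,I_3)$.

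**Lemma 2.** *Assume (A1), (A2) and $\rho=O(n^{-1/4})$. The law of an invariant construction can be changed by $o(1)$ in total variation so that the following statements hold. In (b) and (c), $P$ is a polynomial of bounded degree on $\mathbb R^3$, and expectations treat its coefficients as fixed.*

*(a) The $\mathcal G$-measurable variables have the same law as under $\gamma=0$, and $U$ is independent of $\mathcal G$. Given $(\mathcal G,U)$, the law of $M$ is invariant under the orthogonal maps that fix $U$.*

*(b) If the coefficients of $P$ are $O_P(1)$, then*
$$\sum_iP(\tilde U_i)=n\,\mathbb EP(N)+n\rho\,\mathbb E[N_1H_2(N_2)P(N)]+O_P(\sqrt n).$$

*(c) Suppose the coefficients are bounded and $\mathcal G$-measurable, and $\mathbb E[N_j\partial_kP(N)]=0$ for all $j,k$. Then, given $\mathcal G$,*
$$n^{-1/2}\sum_i\{P(\tilde U_i)-\mathbb EP(V_1)\}$$
*is asymptotically centered normal with the variance of $P(N)$. This holds jointly for finitely many such polynomials.*

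### 3.3 Asymptotic equivalence

**Theorem 1.** *Assume (A1)–(A4).*

*(a) Let $0<\lambda<\sqrt2(1-\mu)$ and assume (A5). Let $\mathcal K_n$ be the Markov kernel of Section 3.1, with the estimator of Lemma 1(a) and sufficiently small $\epsilon,\eta$. Then*
$$\sup_{\beta\in\Theta,\ \gamma\in\Gamma}\big\|\mathcal K_n\mathbb P_{\beta,\gamma}-\mathbb Q_{\lambda,\gamma}\big\|_{\rm TV}\to0 .$$

*(b) Let $\lambda>\sqrt2(1-\mu)$. There are priors $\pi_n$ on $\Theta$ and Markov kernels $\mathcal K_n'$ such that, for every $\rho_n=o(n^{-1/4})$,*
$$\sup_{\|\gamma\|_\Sigma\le\rho_n}\Big\|\mathcal K_n'\mathbb Q_{\lambda,\gamma}-\int\mathbb P_{\beta,\gamma}\,\pi_n(d\beta)\Big\|_{\rm TV}\to0 .$$

Consider any decision problem about $\gamma\in\Gamma$ with loss in $[0,1]$. Let $\mathcal R_n$ be its minimax risk in (2.1) over $\Theta\times\Gamma$, and let $\mathcal R_n^{\rm lin}(\lambda)$ be its minimax risk under $\mathbb Q_{\lambda,\gamma}$. Composing decision rules with the two kernels gives, for $0<\lambda_-<\sqrt2(1-\mu)<\lambda_+$,

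$$\mathcal R^{\rm lin}_n(\lambda_+)-o(1)\le\mathcal R_n\le\mathcal R^{\rm lin}_n(\lambda_-)+o(1).$$

This covers testing, support recovery, false discovery control and estimation with bounded loss.

The proof of part (a) uses only the accuracy of $\hat\theta$ under homoscedasticity. Any estimator, such as the Lasso or an approximate message passing iterate, can be used if $\mu$ is replaced by a level at which it satisfies Lemma 1(a). The design does not have to be decorrelated.

**Remark 1.** Several earlier ideas enter the proofs. Decomposing a measure into exponential tilts at a small entropy cost is due to Eldan (2018) and Austin (2018); Lemma 3 is an elementary variant of Austin's argument. Lemma 4 adapts the hypercontractive method of Klartag and Regev (2011). Lemma 1 uses reverse hypercontractivity as in the strong converses of Liu, van Handel and Verdú (2020). Step 2 is related to the perturbation estimate of degrees of freedom of Ye (1998). For M-estimators, the principle that estimation error acts as extra Gaussian noise goes back to El Karoui et al. (2013).

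## 4. Heteroscedasticity tests

In this section $\Sigma=I$, (A1)–(A4) hold and $\alpha\in(0,1)$. The *minimax power* is the largest worst-case power among tests of level $\alpha$. Both the level and the power are taken uniformly over $\beta\in\Theta$.

### 4.1 Individual coefficients and sparse alternatives

**Corollary 1.** *Let $h>0$. Let $\Gamma$ satisfy (A5) and contain $0$ and the two vectors whose only nonzero component is $\gamma_j=\pm h/\sqrt n$. The minimax power for testing $\gamma_j=0$ against $|\gamma_j|\ge h/\sqrt n$ within $\Gamma$ tends to*
$$\Phi\{\sqrt2(1-\mu)h-z_{\alpha/2}\}+\Phi\{-\sqrt2(1-\mu)h-z_{\alpha/2}\}.$$

In the scaling of Zhou and Zou (2023), $h$ is $|\gamma_{0,j}|$. No choice or combination of expectile levels can exceed this power. The efficiency relative to a known mean is exactly $(1-\mu)^2$, so a loss of power as the mean becomes harder to predict is unavoidable.

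**Corollary 2.** *Let $\mu<1$, $p\to\infty$, and $k=\lfloor p^{1-\kappa}\rfloor$ with $\kappa\in(1/2,1)$ and $k\log p=o(\sqrt n)$. Choose $\rho_n$ with $\sqrt{k\log p/n}\ll\rho_n\ll n^{-1/4}$. For $x>0$, consider testing $\gamma=0$ against*
$$\|\gamma\|_0\le k,\qquad x\sqrt{k\log p/n}\le|\gamma|\le\rho_n .$$
*The minimax sum of the two error probabilities tends to $0$ if $x>x^*$ and to $1$ if $x<x^*$, where*
$$x^*=\frac1{1-\mu}\times\begin{cases}\sqrt{\kappa-1/2},&1/2<\kappa\le3/4,\\ 1-\sqrt{1-\kappa},&3/4<\kappa<1.\end{cases}$$
*Higher criticism applied to the synthetic sample attains the boundary.*

### 4.2 Dense alternatives

Let $n/p\to\delta\in(0,\infty)$. For a unit vector $u$, define

$$T_0(u)=\frac{\sum_iH_3(\tilde u_i)}{\sqrt n},\qquad T_1(u)=\frac{\sum_iH_4(\tilde u_i)}{\sqrt{24n}},\qquad T_2(u)=\frac{|X^\top\psi(u)|^2-\mathrm{tr}(XX^\top)/n}{\sqrt{2p}},$$

and $T=(\sqrt3\,T_1+\sqrt\delta\,T_2)/\sqrt{3+\delta}$. With $u$ the direction of $Y-\hat\theta(X,Y)$, we reject homoscedasticity if

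$$T(u)>z_\alpha\quad\text{or}\quad|T_0(u)|>\sqrt{\log n}.\tag{4.1}$$

The second condition has vanishing size. It catches alternatives in which $X\gamma$ is aligned with the bias of $\hat\theta$.

**Theorem 2.** *Let $n/p\to\delta\in(0,\infty)$, $h>0$ and $\sqrt p\ll k\le p$. The minimax power for testing $\gamma=0$ against $\{\|\gamma\|_0\le k,\ |\gamma|^2=h/\sqrt n\}$ tends to*
$$\Phi\big\{(1-\mu)^2\,h\sqrt{2(3+\delta)}-z_\alpha\big\}.$$
*The test (4.1) has asymptotic size $\alpha$ for every estimator. If $\mu<1$, then with the estimator of Lemma 1(a) its asymptotic worst-case power approaches this limit as $\epsilon\to0$.*

The statistic $T_1$ is the coefficient-of-variation statistic of Li and Yao (2019), and $T_2$ is a statistic of Breusch–Pagan type. The proof shows that they carry the fractions $3/(3+\delta)$ and $\delta/(3+\delta)$ of the optimal squared shift.

**Remark 2.** When $\mu<1$, the radius in Theorem 1(b) cannot be enlarged to $O(n^{-1/4})$. Take the prior on $\gamma$ from Appendix B.6, with $t$ the normalized inner product of two draws. In the linear model the second moment of the likelihood ratio is
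$$\mathbb E\{(1-\lambda^2\rho^2t)^2-\lambda^4\rho^4\}^{-n/2}\le\exp\{\lambda^4h^2(1+\delta)/2+o(1)\},$$
by (B.9). The squared power of a level-$\alpha$ test is at most $\alpha$ times this quantity. Take $\lambda$ close to $\sqrt2(1-\mu)$, $h$ large, and $z_\alpha$ equal to twice the shift in Theorem 2. The power in Theorem 2 then exceeds this bound.

## 5. Concluding Remarks

For local heteroscedasticity, an unknown mean multiplies the variance coefficients by one minus the minimax prediction risk. The same factor governs individual coefficients, sparse alternatives and dense alternatives. The best estimator of the mean therefore also yields the best test.

The results have limits. Gaussian errors are essential to the rotation argument, and the average error variance is treated as known. An estimator that attains $\mu$ need not be computationally efficient. Heteroscedasticity of constant strength, which Zhou and Zou (2023) also allow, lies outside the equivalence. The main open question is the corresponding theory for non-Gaussian errors, where expectile contrasts may improve on squared residuals.

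# Appendix

## A. Assumptions

Assumptions (A3) and (A4) are used only through Lemma 1. The width condition in (A5) is used only in Theorem 1(a). Since $R_n(t)$ is nondecreasing and at most $t$, every subsequence has a further subsequence converging to a monotone function. Apart from convergence, (A3) only excludes a jump of that function at the true noise level.

We make one reduction. Replace $\sigma^2$ by a function that agrees with it near zero, takes values in $[3/4,5/4]$ and has two bounded continuous derivatives. If $\rho=O(n^{-1/4})$, then $\max_i|w_i|\to0$ in probability, and the normalizing constant in (2.1) changes by $O(e^{-c/\rho^2})$. Hence the law of the data changes by $o(1)$ in total variation. We use the modified function throughout, including in the definition of $V$. With $\Delta=v-1$, we have for large $n$

$$|\Delta|\le\tfrac12,\qquad\Delta(t)=2t+O(t^2+\rho^2),\qquad\mathbb E\Delta(w_1)=0 .\tag{A.1}$$

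We write $\mathbb P_\gamma$ for the joint law of all variables in an invariant construction. Its density with respect to $\mathbb P_0$ is

$$\Lambda(W,e)=\exp\sum_il(\rho W_i,e_i),\qquad l(t,y)=\tfrac12\big[y^2\{1-1/v(t)\}-\log v(t)\big].$$

Uniform statements are proved along arbitrary sequences of parameters.

## B. Proofs

### B.1 Proof of Lemma 1

We first prove the following claim.

*Claim. Let $0<t<t'\le2$. Suppose that at noise variance $t'$ an estimator satisfies $|\hat\theta-X\beta|^2\le na$ with probability at least $e^{-o(n)}$, uniformly over $\Theta$. Then at noise variance $t$ some estimator has loss at most $n(a+o_P(1))$, uniformly over $\Theta$. Moreover, $\limsup R_n(t)\le a$.*

Bound the success probability below by $e^{-s^2n}$, where $s\to0$ and $s\ge n^{-1/4}$. Fix $t_1\in(t,t')$ and define $t_2$ by $1/t_1+1/t_2=1/t$. By adding and subtracting multiples of one Gaussian vector, we turn $Y$ into two responses $Y^{(1)},Y^{(2)}$ with mean $X\beta$ and independent noises of variances $t_1,t_2$. Compute $\check\beta$ from $(X,Y^{(1)})$ after raising the noise variance to 2.

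Draw a new design $\tilde X$ and $\tilde Z\sim N(0,I_n)$. With $\tau^2=t'-(1-s)t_1$, put
$$X'=\sqrt{1-s}\,X+\sqrt s\,\tilde X,\qquad Y'(\beta')=\sqrt{1-s}\,Y^{(1)}+\sqrt s\,\tilde X\beta'+\tau\tilde Z .$$
Then $(X',Y'(\beta))$ is a sample with noise variance $t'$. Its underlying standard Gaussian variables are paired with those of $(X,Y^{(1)})$, with correlations at most $\sqrt{1-s}\le1-s/2$.

Let $f(X,Y^{(1)})$ be the conditional probability that $|\hat\theta(X',Y'(\beta))-X'\beta|^2\le na$, and let $\mathcal B=\{f<e^{-4sn}\}$. Lemma 5 gives
$$e^{-4sn}\ge\mathbb E[f1_{\mathcal B}]\ge\{e^{-s^2n}\,\mathbb P(\mathcal B)\}^{2/s}.$$
Hence $\mathbb P(\mathcal B)\le e^{-s^2n}\to0$.

Condition on $(X,Y^{(1)},\check\beta)$ outside $\mathcal B$ and with $\|\check\beta-\beta\|_\Sigma\le B$. The inequality $|\tilde X(\check\beta-\beta)|\le2B\sqrt n$ fails with probability at most $e^{-n/2}$. When it holds, replacing $Y'(\beta)$ by $Y'(\check\beta)$ shifts a $N(\cdot,\tau^2I)$ vector by at most $2B\sqrt{sn}$. By the Cauchy–Schwarz inequality, the two inequalities
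$$|\hat\theta(X',Y'(\check\beta))-X'\beta|\le\sqrt{na},\qquad|\tilde X(\check\beta-\beta)|\le2B\sqrt n$$
hold together with probability at least $(e^{-4sn}/2)^2e^{-4B^2sn/\tau^2}\ge e^{-Csn}$. In that case the candidate
$$\{\hat\theta(X',Y'(\check\beta))-\sqrt s\,\tilde X\check\beta\}/\sqrt{1-s}$$
is within $\sqrt n(\sqrt a+o(1))$ of $X\beta$.

Among $\lceil e^{2Csn}\rceil$ conditionally independent candidates, one is this close w.h.p. Select the candidate nearest to $Y^{(2)}$. Let $d$ be its distance to $X\beta$, and let $d_*$ be the smallest such distance. Let $\bar z$ be the largest absolute component of $Y^{(2)}-X\beta$ along the directions from $X\beta$ to the candidates. Then $d^2\le d_*^2+2\bar z(d+d_*)$, so $d\le d_*+2\bar z$. Since $\bar z=O_P(\sqrt{sn})$, the first assertion follows.

For the second, project the estimate onto the ball of radius $2\sqrt{tn}$ around $Y$. This ball contains $X\beta$ w.h.p., and the projection makes the normalized loss uniformly integrable. The claim is proved.

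For (a), choose $t'\in(1,2)$ with $\limsup R_n(t')<a:=\mu+\epsilon/2$. Markov's inequality gives a success probability bounded away from zero, and the claim applies to every $t<t'$.

For (b), let $p_n^*$ be the largest worst-case probability of $|\hat\theta-X\beta|^2\le na$ at noise variance one. If $p_n^*=e^{-o(n)}$ along a subsequence, the claim gives $\limsup R_n(t)\le a$ along it for every $t<1$. This contradicts (A3). Hence $p_n^*\le e^{-2cn}$ for some $c>0$ and large $n$.

For a dominated model, a compact metric action space and a bounded lower semicontinuous loss, the minimax risk equals the supremum of the Bayes risks over finitely supported priors (Le Cam, 1986, Chapter 2). Apply this to the loss $1\{|\hat\theta-X\beta|^2>na\}$ on the one-point compactification of $\mathbb R^n$. ∎

### B.2 Proof of Lemma 2

Under $\mathbb P_0$ and given $\mathcal G$, the matrix $(M,U)$ is uniform on an orbit of the orthogonal group. This gives (a) for $\gamma=0$.

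Write $(W,e)=(U_1,U_2)A$ with $A$ upper triangular, and let $A'$ be an independent matrix with the null law of $A$. Replace the density $\Lambda$ by
$$\mathbb E_0[\Lambda\mid U]=\mathbb E_{A'}\Lambda\{(U_1,U_2)A'\}.$$
The new density is a function of $U$, so (a) holds and the law of $U$ is unchanged. By Scheffé's argument, the change is $o(1)$ in total variation provided that

$$\log\Lambda\{(U_1,U_2)A'\}-\log\Lambda(W,e)\to0\quad\text{in }\mathbb P_\gamma\text{-probability}.\tag{B.1}$$

Both $A$ and $A'$ equal $\sqrt n\{I+O_P(n^{-1/2})\}$. Therefore
$$(U_1,U_2)A'=\big((1+a_1)W,\ (1+a_2)e+a_3W\big),\qquad a=O_P(n^{-1/2}).$$
At $a=0$, the derivatives of the $i$th summand of $\log\Lambda$ with respect to $a_1,a_2,a_3$ are
$$\frac{w_iv'(w_i)}{2v(w_i)}\Big\{\frac{e_i^2}{v(w_i)}-1\Big\},\qquad e_i^2\Big\{1-\frac1{v(w_i)}\Big\},\qquad W_ie_i\Big\{1-\frac1{v(w_i)}\Big\}.$$
By (A.1), each has mean zero and variance $O(\rho^2)$. For $|a|\le1/2$, the second derivatives are bounded by $C\rho(1+|W_i|+|e_i|)^4$. The difference in (B.1) is thus $O_P(\rho)$.

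Given $(W,e)$, the vector $U_3$ is uniform on the unit sphere of their orthogonal complement. Hence $U$ can be realized as the Gram–Schmidt frame of $V$. The rows of $V$ have identity covariance, so $\sqrt n\,U=V\{I+O_P(n^{-1/2})\}$. Applying (A.1) to monomials gives
$$\mathbb EP(V_1)=\mathbb EP(N)+\rho\,\mathbb E[N_1H_2(N_2)P(N)]+O(\rho^2).$$
Chebyshev's inequality, applied to each monomial, now proves (b) with $V_i$ in place of $\tilde U_i$. Passing from $V_i$ to $\tilde U_i$ changes the sum by $O_P(\sqrt n)$, which proves (b).

Under the condition in (c), $\sum_iV_{ij}\partial_kP(V_i)=O_P(n\rho+\sqrt n)$. By Taylor's formula, passing from $V_i$ to $\tilde U_i$ then changes the sum by $o_P(\sqrt n)$. Lyapunov's theorem for $\sum_iP(V_i)$ proves (c) for every bounded deterministic sequence of coefficients. This suffices because $U$ is independent of $\mathcal G$. ∎

We record three consequences of (b):

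$$\begin{aligned}U^\top H_2(\tilde u)&=\sqrt n\rho\,(2b_2^2,\ 4b_1b_2,\ 0)^\top+O_P(1),\\ u\cdot H_2(\tilde u)&=6\sqrt n\rho\,b_1b_2^2+O_P(1),\\ |(I-uu^\top)H_2(\tilde u)|&=\sqrt{2n}+O_P(1).\end{aligned}\tag{B.2}$$

Also, $w=|w|U_1$, $w\cdot u=|w|b_1$ and $|w|=\sqrt n\rho+O_P(\rho)$.

### B.3 Proof of Theorem 1(a)

Choose $\epsilon,\eta$ so that Lemma 1(a) applies at noise variance $1+\eta^2$ and $a=(\sqrt{\mu+\epsilon}+2\eta)^2$ satisfies $\lambda<\sqrt2(1-a)$. The matrix $M=(X,e,Z,u)$ is an invariant construction.

*Step 1. The residual direction.* Work first under $\mathbb P_0$. We have $\mathbb E\sup_\Gamma|e\cdot X\gamma|\le\sqrt n\,\Omega_n$, so $e\in\mathcal C$ w.h.p. The projection onto $\mathcal C$ then does not increase the distance to $e$, and $|r-e|^2\le na$ w.h.p. It follows that
$$(u\cdot e)^2\ge|e|^2-na,\qquad|r|\ge|e|-\sqrt{na}.$$
Since $r\in\mathcal C$, we also have $|w\cdot u|\le\sqrt{n\Omega_n}/|r|$.

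The vector $Z-\eta e$ is independent of $(X,Y')$, so $u\cdot Z=\eta\,u\cdot e+O_P(1)$. Moreover, $u\cdot e=\sqrt n\,b_2+O_P(1)$. Therefore

$$b_2^2\ge1-a-o_P(1),\qquad\hat q=b_2^2+O_P(n^{-1/2}),\qquad\sqrt n\rho\,b_1=o_P(1).\tag{B.3}$$

These statements concern $\mathcal G$-measurable variables. They therefore hold under the law of Lemma 2, which we use from now on. In particular, w.h.p. $\vartheta=\lambda/(\sqrt2\hat q)$, and this is bounded away from one.

*Step 2. A four-dimensional limit.* For $y\in\mathbb R^n$ put $\Pi(y)=(U^\top y,\ |y-UU^\top y|)$. Complete $b$ to a $\mathcal G$-measurable orthonormal basis $b,f,f'$ of $\mathbb R^3$.

The polynomials $(f\cdot x)H_2(b\cdot x)$ and $(f'\cdot x)H_2(b\cdot x)$ are odd, so Lemma 2(c) applies. Their limiting covariance matrix is $2I_2$. By (B.3) and $\sqrt n\rho^2\to0$, the centering of the first is
$$\sqrt n\,\mathbb E[(f\cdot V_1)H_2(b\cdot V_1)]=\sqrt n\rho\,(2f_1b_2^2+4f_2b_1b_2)+o(1)=2\hat q\,(Uf)\cdot w+o_P(1),$$
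and likewise for the second. By (B.2), $(Uf)\cdot Y^\dagger$ equals $(Uf)\cdot H_2(\tilde u)$ times $2^{-1/2}\{1+O_P(n^{-1/2})\}$.

In the remaining directions, $u\cdot Y^\dagger=g$ and $u\cdot w=o_P(1)$. Also $|Y^\dagger-UU^\top Y^\dagger|^2=\chi^2-O_P(1+n\rho^2)$, so this norm is $\chi+o_P(1)$.

Let $Z''\sim N(0,I_n)$ be independent. We have shown that the Prokhorov distance between the conditional laws, given $\mathcal G$, of $\Pi(Y^\dagger)$ and $\Pi(\sqrt2\hat q\,w+Z'')$ tends to zero in probability.

*Step 3. Smoothing.* The law of $\Pi(\vartheta y+\sqrt{1-\vartheta^2}Z')$ depends on $y$ only through $\Pi(y)$. As a function of $\Pi(y)$, it is Lipschitz in total variation with constant $(1-\vartheta^2)^{-1/2}$. Hence, jointly with $\mathcal G$, the laws of $\Pi(Y^\circ)$ and $\Pi(\lambda w+Z'')$ are $o(1)$ apart in total variation.

Both $Y^\circ$ and $\lambda w+Z''$ are functions of $(\mathcal G,U)$ and independent noise. For such a vector $y$, Lemma 2(a) shows that the conditional law of the Gram matrix of $(X,y)$ is determined by $\mathcal G$ and $\Pi(y)$. The two Gram matrices are thus close in total variation. After a Haar rotation, the law of a matrix is determined by the law of its Gram matrix. The rotated pair $(X,\lambda w+Z'')$ has law $\mathbb Q_{\lambda,\gamma}$, which proves the assertion. ∎

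### B.4 Proof of Theorem 1(b)

Suppose first that $\mu>0$. Adding noise and rescaling decreases $\lambda$, so we may assume $\bar q=\lambda/\sqrt2<1$. Fix $a\in(1-\bar q,\mu)$, take $c$ and $\pi_n$ from Lemma 1(b), and draw $\beta\sim\pi_n$.

*Step 1. Revealing a piece of the posterior.* Let $\nu$ be the conditional law of $e$ given $(X,Y)$ under $\mathbb P_0$. Lemma 3 with $K=16/c$ gives
$$\nu=\sum_{j=0}^m\omega_j\nu_j,\qquad m=\lceil ne^{cn/2}\rceil .$$
The measure $\nu$ is rotation equivariant and is supported on the column space of $(X,Y)$. We choose the decomposition measurably for one representative of each orbit and transport it by rotation.

For every $\gamma$, draw a label $S$ with conditional probabilities $\omega_j\nu_j\{e\}/\nu\{e\}$. Let $r_j$ be the mean of $\nu_j$, and put
$$r=r_S,\qquad q=|r|^2/n,\qquad u=r/|r|,\qquad\xi=e-r .$$
Then $M=(X,Y,e,r,u)$ and $S$ form an invariant construction. Under $\mathbb P_0$, the conditional law of $e$ given $(X,Y,S,u)$ is $\nu_S$.

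Under $\mathbb P_0$, $S\ge1$ w.h.p. By sub-Gaussianity, the projection of $\xi$ on $\mathrm{span}(W,u)$ is then $O_P(1)$. Applying Lemma 1(b) to the $m$ estimators $Y-r_j$ gives
$$\mathbb P_0(S\ge1,\ |\xi|^2\le na)\le me^{-cn}\to0 .$$
Since $|e|^2=n+O_P(\sqrt n)$ and $W\cdot r=W\cdot e-W\cdot\xi=O_P(\sqrt n)$, we obtain

$$|\xi|^2=n(1-q)+O_P(\sqrt n),\qquad q<\bar q\ \text{ w.h.p.},\qquad\sqrt q\,(w\cdot u)=O_P(\rho).\tag{B.4}$$

By Lemma 2(a), the conclusions of this paragraph also hold under $\mathbb P_\gamma$.

*Step 2. Reduction to a likelihood approximation.* Construct $Y^\dagger$ from $u$ by (3.1). The likelihood ratio of the enlarged observation $(X,Y,S,u,\chi,g)$ is
$$L=\int\Lambda(W,x)\,\nu_S(dx).$$
With $q_*=\min(q,\bar q)$, we compare it with
$$L^*=\exp\{\sqrt2\,q_*\,w\cdot Y^\dagger-q_*^2|w|^2\}.$$

Let $\mathcal G_0$ be generated by $S$ and the Gram matrix of $(X,Y,u)$. Under $\mathbb P_0$ and given $(\mathcal G_0,u)$, the part of $X$ orthogonal to $u$ is uniformly rotated. Hence $X^\top Y^\dagger\sim N(0,X^\top X)$ given $\mathcal G_0$, and $\mathbb E_0L^*=1$.

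In the experiment with densities $L^*$, the statistic $(X^\top X,q_*,X^\top Y^\dagger)$ is sufficient. Its first two components have their null law, and the third is conditionally $N(\sqrt2q_*X^\top X\gamma,\ X^\top X)$.

This experiment can be simulated exactly from $(X,Y^\circ)\sim\mathbb Q_{\lambda,\gamma}$. Draw $q_*$ given $X^\top X$, and form
$$X^\top\big\{(q_*/\bar q)Y^\circ+(1-q_*^2/\bar q^2)^{1/2}Z'\big\}.$$
Then draw the observation from its null conditional law given the sufficient statistic. This defines $\mathcal K_n'$. It remains to prove that $\mathbb E_0(L-L^*)_+\to0$.

*Step 3. Expansions under $\mathbb P_\gamma$.* By (A.1), the variables $l(w_i,e_i)-w_iH_2(e_i)+w_i^2$ have second moment $O(\rho^4)$. Their mean is
$$\mathbb E\big[\tfrac12\{\Delta-\log(1+\Delta)\}-w_1\Delta+w_1^2\big]=\mathbb E(\Delta/2-w_1)^2-\tfrac16\mathbb E\Delta^3+O(\rho^4)=O(\rho^4),$$
where $\Delta=\Delta(w_1)$. As $n\rho^4\to0$,

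$$\log\Lambda(W,e)=w\cdot H_2(e)-|w|^2+o_P(1).\tag{B.5}$$

By (B.2),
$$\sqrt2\,w\cdot Y^\dagger=\{1+O_P(n^{-1/2})\}\{w\cdot H_2(\tilde u)-(w\cdot u)(u\cdot H_2(\tilde u))\}+\sqrt2\,g\,(w\cdot u).$$
Here $w\cdot H_2(\tilde u)=o_P(\sqrt n)$ and $u\cdot H_2(\tilde u)=O_P(1+|w\cdot u|)$. Together with (B.4), this gives

$$\log L^*=q\,w\cdot H_2(\tilde u)-q^2|w|^2+o_P(1).\tag{B.6}$$

Choose integers $\ell$ with $1+n\rho_n^2\ll\ell\ll\sqrt n$. Let $x^\perp$ be the component of $x$ orthogonal to $W$ and $u$, and let $\zeta(x)=x^\perp/|x^\perp|$. Let $\mathcal A$ be the set of unit vectors $\zeta$ orthogonal to $W$ and $u$ such that
$$\Big|\sum_iw_ix_iy_i\Big|\le\frac{\ell\,|x||y|}n\qquad\text{for all }x,y\in\mathrm{span}(W,u,\zeta).$$
By Lemma 2(b), the sums of cubic monomials in $\tilde U_i$ are $O_P(n\rho+\sqrt n)$. Hence $\zeta(e)\in\mathcal A$ w.h.p.

By Step 1, $e$ differs from $\sqrt q\,\tilde u+\sqrt{n(1-q)}\,\zeta(e)$ by a vector of norm $O_P(1)$ in $\mathrm{span}(W,u,\zeta(e))$. Therefore
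$$w\cdot H_2(e)=q\,w\cdot H_2(\tilde u)+\Psi(\sqrt n\,\zeta(e))+O_P(\ell/\sqrt n),$$
where
$$\Psi(z)=\sum_i\{\alpha_iz_i+\alpha_i'H_2(z_i)\},\qquad\alpha_i=2\sqrt{q(1-q)}\,w_i\tilde u_i,\qquad\alpha_i'=(1-q)w_i .$$
Define $F(\zeta)=1_{\mathcal A}(\zeta)\exp\{\Psi(\sqrt n\zeta)-(1-q^2)|w|^2\}$. With (B.5) and (B.6), we have w.h.p.

$$\Lambda(W,e)=e^{o_P(1)}L^*F(\zeta(e)).\tag{B.7}$$

For $z\sim N(0,I_n)$ and $\max_i|w_i|\le1/4$, direct integration gives
$$\begin{aligned}\log\mathbb E_ze^{\Psi(z)}&=\sum_i\Big\{\frac{\alpha_i^2}{2(1-2\alpha_i')}-\frac12\log(1-2\alpha_i')-\alpha_i'\Big\}\\&=\sum_i\Big\{\frac{\alpha_i^2}2+\alpha_i'^2+\alpha_i^2\alpha_i'+\frac43\alpha_i'^3\Big\}+O\Big(\sum_iw_i^4(1+\tilde u_i^2)\Big).\end{aligned}$$
By Lemma 2(b), the terms of degree three and four in $w$ are $O_P(n\rho^4+\sqrt n\rho^3)=o_P(1)$. The same lemma gives $\sum_iw_i^2\tilde u_i^2=|w|^2+2(w\cdot u)^2+o_P(1)$. Using (B.4),

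$$\log\mathbb E_ze^{\Psi(z)}=(1-q^2)|w|^2+o_P(1).\tag{B.8}$$

*Step 4. Averaging over the posterior.* Let $\mathcal H$ be generated by $\mathcal G_0$ and $(W,u,\chi,g)$. Both $L^*$ and the function $F$ are $\mathcal H$-measurable. Let $\epsilon_n\to0$ slowly, and let $\mathcal E_1\in\mathcal H$ be the event on which
$$S\ge1,\qquad q<\bar q,\qquad\Big|\sum_iw_i\Big|\le\ell,\qquad\log\mathbb E_ze^{\Psi(z)}\le(1-q^2)|w|^2+\epsilon_n .$$
Let $\mathcal E\subset\mathcal E_1$ be the event on which, in addition, $|e^\perp|^2\ge na/2$ and $\Lambda(W,e)\le e^{\epsilon_n}L^*F(\zeta(e))$. By Step 1, (B.7) and (B.8), $\mathbb P_\gamma(\mathcal E)\to1$.

On $\mathcal E_1$ we have $0\le F\le e^{3\ell}$. We claim that the average $\bar F$ of $F$ over the unit sphere of $\{W,u\}^\perp$ is at most $1+o(1)$.

For $z\sim N(0,I_n)$, the vector $\zeta(z)$ is uniform on that sphere. The difference $z-\sqrt n\zeta(z)$ lies in $\mathrm{span}(W,u,\zeta(z))$, and its norm is $O_P(1)$ and independent of $\zeta(z)$. If this norm is at most $(\sqrt n/\ell)^{1/2}$ and $\zeta(z)\in\mathcal A$, then $\Psi(z)-\Psi(\sqrt n\zeta(z))=o(1)$ uniformly. Thus
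$$\{1-o(1)\}\bar F\le\mathbb E_z\exp\{\Psi(z)-(1-q^2)|w|^2\}\le e^{\epsilon_n},$$
which proves the claim.

Let $\varpi$ be the image under $\zeta(\cdot)$ of the restriction of $\nu_S$ to $\{|x^\perp|^2\ge na/2\}$, and put $J=\int F\,d\varpi$. For a unit vector $y$ orthogonal to $W$ and $u$,
$$\zeta(x)\cdot y=(x-r)\cdot y/|x^\perp| .$$
Sub-Gaussianity of $\nu_S$ therefore gives the moment condition of Lemma 4. Under $\mathbb P_0$ and given $\mathcal H$, the measure $\varpi$ is a Haar rotation of a fixed measure in $\{W,u\}^\perp$. By Lemma 4, uniformly on $\mathcal E_1$,
$$\mathbb E_0[J\mid\mathcal H]\le1+o(1),\qquad\mathrm{Var}_0(J\mid\mathcal H)=o(1).$$
Splitting the integral that defines $L$ according to $\mathcal E$, and using $\mathbb E_0L^*=1$, we conclude that
$$\mathbb E_0(L-L^*)_+\le\mathbb P_\gamma(\mathcal E^c)+\mathbb E_0\big[L^*1_{\mathcal E_1}(e^{\epsilon_n}J-1)_+\big]\to0 .$$

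Finally, let $\mu=0$, so that $\bar q>1$. Take a point mass for $\pi_n$ and $r=e$. Then $L=\Lambda(W,e)$, $q=1+O_P(n^{-1/2})$ and $w\cdot u=O_P(\rho)$. Step 2 is unchanged, and (B.5) and (B.6) give $L/L^*\to1$ under $\mathbb P_\gamma$. This again implies $\mathbb E_0(L-L^*)_+\to0$. ∎

### B.5 Proof of Corollaries 1 and 2

By Theorem 1, it suffices to solve each problem under $\mathbb Q_{\lambda,\gamma}$ and let $\lambda\to\sqrt2(1-\mu)$. If $\mu=1$ in Corollary 1, the trivial test attains the limit.

Let $x_j$ be the $j$th column of $X$. Given $x_j$, the statistic $x_j\cdot Y^\circ/|x_j|$ is normal with mean $\lambda\gamma_j|x_j|$ and variance $1+o(1)$. The two-sided test based on it attains the stated power. Against the uniform prior on the two given vectors, the likelihood ratio is
$$\cosh(\lambda h\,x_j\cdot Y^\circ/\sqrt n)\exp\{-\lambda^2h^2|x_j|^2/(2n)\}.$$
The Neyman–Pearson lemma shows that no test does better. This proves Corollary 1.

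For Corollary 2 we use Theorems 4.1 and 4.4 of Ingster, Tsybakov and Verzelen (2010). They concern a standard Gaussian design with unit noise and $k$-sparse coefficients of norm at least $x\sqrt{k\log p/n}$. Under the stated conditions on $k$, the minimax total error tends to one if $x<\phi(\kappa)$, and higher criticism has total error tending to zero if $x>\phi(\kappa)$. Here $\phi(\kappa)=\sqrt2(1-\mu)x^*$.

The restriction $|\gamma|\le\rho_n$ does not affect the lower bound. Higher criticism detects all larger $k$-sparse vectors with vanishing size, so it can be combined with any test for the restricted problem. Under $\mathbb Q_{\lambda,\gamma}$ the boundary is thus $\phi(\kappa)/\lambda$. ∎

### B.6 Proof of Theorem 2

Put $d=h\sqrt{2(3+\delta)}$, and let $G\sim N(0,1)$.

*Step 1. The law of $T$ under the alternative.* Consider an invariant construction with $\rho^2=h/\sqrt n$, under the law of Lemma 2. We show that on the event $\{\sqrt n\rho|b_1|\le\log n\}$, the statistic $T(u)$ is asymptotically $N(b_2^4d,1)$ given $\mathcal G$.

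Conditioning on $W_1$ gives
$$\mathbb EH_4(b\cdot V_1)=3b_2^4\,\mathbb E\Delta^2+6b_1^2b_2^2\,\mathbb E[W_1^2\Delta]=\{12b_2^4+o(1)\}\rho^2 .$$
By Lemma 2(c), $T_1$ is asymptotically $N(\sqrt6\,b_2^4h,1)$.

For $T_2$, let $A$ be the compression of $XX^\top$ to the orthogonal complement of $U$, and let $A_0$ be its trace-free part. For a standard Gaussian matrix with $p\asymp n$,
$$\|XX^\top\|=O_P(n),\qquad\mathrm{tr}(XX^\top)/n=p+O_P(1),\qquad\mathrm{tr}\{(XX^\top-pI)^2\}=n^2p\{1+o_P(1)\}.$$
By eigenvalue interlacing, $\mathrm{tr}A/(n-3)=p+O_P(1)$ and $\mathrm{tr}A_0^2=n^2p\{1+o_P(1)\}$.

Given $(\mathcal G,U)$, the operator $A_0$ is conjugated by a Haar matrix. For finitely many unit vectors $y_j\perp U$ determined by $(\mathcal G,U)$, the variables $y_j^\top A_0y_j/\sqrt{2p}$ are therefore asymptotically centered normal with covariances $(y_j\cdot y_k)^2$. To see this, represent a Haar frame as $\Xi(\Xi^\top\Xi)^{-1/2}$ with $\Xi$ standard Gaussian, and diagonalize $A_0$. Lyapunov's theorem applies to $\Xi^\top A_0\Xi$ because $\|A_0\|^2/\mathrm{tr}A_0^2\to0$.

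Write $\psi(u)=Uc+(1-|c|^2)^{1/2}y$ with $y\perp U$ a unit vector. By (B.2),
$$c=(\sqrt2\rho b_2^2,0,0)^\top+O_P(n^{-1/2}\log n).$$
We also have $|X^\top U_1|^2=n+p+o_P(n)$. By rotation invariance, the cross term $y^\top XX^\top Uc$ is $O_P(\sqrt n|c|)$. Hence
$$\sqrt{2p}\,T_2=|X^\top Uc|^2-p|c|^2+y^\top A_0y+o_P(\sqrt n)=2n\rho^2b_2^4+y^\top A_0y+o_P(\sqrt n).$$
Given $(\mathcal G,U)$, the statistic $T_2$ is thus asymptotically $N(\sqrt{2\delta}\,b_2^4h,1)$. Since $T_1$ is determined by $(\mathcal G,U)$, the assertion follows.

*Step 2. The law of $T$ under the null.* Let $u_1,u_2,u_3$ be unit columns of an invariant construction, and now take for $U$ an equivariant frame whose span contains them. Under $\mathbb P_0$ this frame is uniform and independent of $\mathcal G$, so the conclusions of Lemma 2 hold with $\rho=0$.

The identity $\mathbb E[H_m(x\cdot N)H_m(x'\cdot N)]=m!\,(x\cdot x')^m$ for unit vectors shows that the $T_1(u_j)$ have limiting covariances $(u_j\cdot u_k)^4$. It also gives $\psi(u_j)\cdot\psi(u_k)=(u_j\cdot u_k)^2+o_P(1)$. Moreover, $U^\top\psi(u_j)=O_P(n^{-1/2})$. By the argument of Step 1, given $\mathcal G$, the $T(u_j)$ are asymptotically centered normal with covariances $(u_j\cdot u_k)^4$.

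*Step 3. Size and power of (4.1).* Lemma 2(b) gives $T_0=6\sqrt n\rho\,b_1b_2^2+O_P(1)$. Together with Step 2, this shows that the size tends to $\alpha$.

Let $\mu+\epsilon<1$. As in (B.3), the estimator of Lemma 1(a) gives $b_2^2\ge1-\mu-\epsilon-o_P(1)$. If $\sqrt n\rho|b_1|>\log n$, then $T_0$ rejects w.h.p. Otherwise Step 1 applies. The worst-case power is therefore at least $\Phi\{(1-\mu-\epsilon)^2d-z_\alpha\}-o(1)$. A nominal level slightly below $\alpha$ meets the level constraint for large $n$. If $\mu=1$, the trivial test attains the limit.

*Step 4. The likelihood ratio for a known mean.* Give $\gamma$ a uniformly random support of size $k$ and independent entries $\pm\rho/\sqrt k$ on it. Let $\bar\Lambda$ be the average of $\Lambda$ over this prior.

For two independent draws, put $t=\gamma\cdot\gamma'/\rho^2$. The overlap of their supports is hypergeometric, so its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963). Since $k\gg\sqrt p$, locally uniformly in $x$,

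$$\mathbb Ee^{x\sqrt p\,t}\le\exp\big[(k^2/p)\{\cosh(x\sqrt p/k)-1\}\big]\to e^{x^2/2}.\tag{B.9}$$

Let $\Delta=\Delta(X_1\gamma)$ and $\Delta'=\Delta(X_1\gamma')$. Gaussian integration gives
$$\mathbb E_0[\Lambda_\gamma\Lambda_{\gamma'}]=\{\mathbb E(1-\Delta\Delta')^{-1/2}\}^n .$$
Put $c_1=\mathbb E[W_1\Delta]=2\rho+O(\rho^2)$. By (A.1) and the Hermite expansion of $\Delta$,
$$\mathbb E\Delta\Delta'=c_1^2t+O(\rho^4t^2),\qquad\mathbb E\Delta^2\Delta'^2=16\rho^4(1+2t^2)+O(\rho^5).$$
Using $(1-x)^{-1/2}=1+x/2+3x^2/8+O(|x|^3)$, we get
$$\mathbb E_0[\Lambda_\gamma\Lambda_{\gamma'}]\le\exp\{nc_1^2t/2+6h^2+Ct^2+o(1)\}.$$
Here $nc_1^2/(2\sqrt p)\to2h\sqrt\delta$, and $e^{Ct^2}\to1$ boundedly in probability. Hence (B.9) yields $\limsup\mathbb E_0\bar\Lambda^2\le e^{d^2}$.

Put $T_e=T(e/|e|)$. By Steps 1 and 2, it converges to $N(0,1)$ under the null and to $N(d,1)$ under the mixture. Choose a bounded Lipschitz function $f$ with $\mathbb E\{e^{dG-d^2/2}-f(G)\}^2\le\epsilon^2$. Expanding the square gives

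$$\limsup\mathbb E_0\{\bar\Lambda-f(T_e)\}^2\le e^{d^2}-2\,\mathbb Ef(G+d)+\mathbb Ef(G)^2\le\epsilon^2 .\tag{B.10}$$

*Step 5. The lower bound.* If $\mu>0$, fix $\bar q\in(1-\mu,1)$ and construct $\pi_n,S,u,q$ as in Step 1 of Appendix B.4. If $\mu=0$, use a point prior, $u=e/|e|$ and $q=\bar q=1$. Replace $q$ by $\min(q,\bar q)$, which changes it with vanishing probability. The likelihood ratio of $(X,Y,S,u)$ under the mixture is $L=\mathbb E_0[\bar\Lambda\mid X,Y,S,u]$.

Under $\mathbb P_0$, let $e'$ be a conditionally independent copy of $e$. By sub-Gaussianity,
$$u\cdot e/|e|=\sqrt q+o_P(1),\qquad e\cdot e'/(|e||e'|)=q+o_P(1),$$
and the first relation also holds for $e'$. By Step 2, $T_e$ and $T_{e'}$ each have limiting correlation $q^2$ with $T(u)$, and their own limiting correlation is $q^4$. In the Gaussian limit they are thus independent given $T(u)$.

Put $f_q(x)=\mathbb Ef(q^2x+\sqrt{1-q^4}\,G)$. Then
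$$\mathbb E_0\big\{\mathbb E_0[f(T_e)\mid X,Y,S,u]-f_q(T(u))\big\}^2=\mathbb E_0\big[\{f(T_e)-f_q(T(u))\}\{f(T_{e'})-f_q(T(u))\}\big]\to0 .$$
By (B.10), $L$ is within $\epsilon+o(1)$ of $f_q(T(u))$ in $L^2$. In turn, $f_q(G)$ is within $\epsilon$ of $\mathcal L_q=\exp(q^2dG-q^4d^2/2)$ in $L^2$.

By Jensen's inequality, $\mathbb E(\mathcal L_q-x)_+$ is nondecreasing in $q$. For every $x>0$, the average power of a level-$\alpha$ test is therefore at most
$$x\alpha+\mathbb E_0(L-x)_+\le x\alpha+\mathbb E(\mathcal L_{\bar q}-x)_++2\epsilon+o(1).$$
At $x=\exp(\bar q^2dz_\alpha-\bar q^4d^2/2)$, the first two terms on the right sum to $\Phi(\bar q^2d-z_\alpha)$. Letting $\epsilon\to0$ and $\bar q\downarrow1-\mu$ completes the proof. ∎

## C. Auxiliary lemmas

**Lemma 3.** *Let $\nu$ be a finitely supported probability measure on $\mathbb R^n$, let $K>0$, and put $m=\lceil ne^{8n/K}\rceil$. Then $\nu$ is a mixture $\sum_{j=0}^m\omega_j\nu_j$ of probability measures with $\omega_0\le e^{-n}+\nu(|x|>2\sqrt n)$. For $j\ge1$, the measure $\nu_j$ is supported in $\{|x|\le2\sqrt n\}$, and its mean $r_j$ satisfies*
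$$\int e^{y\cdot(x-r_j)}\,\nu_j(dx)\le e^{K|y|^2/2}\qquad\text{for all }y\in\mathbb R^n .$$

*Proof.* Let $\nu'$ be a nonzero finite measure on the ball, with mass $M'$. Let $y_*$ maximize
$$\log\int e^{y\cdot x}\nu'(dx)-K|y|^2/2,$$
and let $\nu_*$ be the probability measure proportional to $e^{y_*\cdot x}\nu'(dx)$. Stationarity shows that $\nu_*$ has mean $Ky_*$. Comparing the objective at $y_*+y$ and at $y_*$ gives the sub-Gaussian bound.

Since $|Ky_*|\le2\sqrt n$, we have $|y_*\cdot x|\le4n/K$ on the ball. Hence $M'e^{-8n/K}\nu_*\le\nu'$. Subtracting this piece multiplies the mass by $1-e^{-8n/K}$.

Start from the restriction of $\nu$ to the ball and repeat $m$ times. The remaining mass is at most $e^{-n}$. This remainder and the part outside the ball form $\omega_0\nu_0$. If the restriction is zero, take $\omega_0=1$. ∎

**Lemma 4.** *Let $\varpi$ be a measure of mass at most one on the unit sphere of $\mathbb R^D$. Suppose that $\int|\zeta\cdot y|^k\varpi(d\zeta)\le(C_0k/D)^{k/2}$ for all unit vectors $y$ and integers $k\ge1$. Let $0\le F\le e^\ell$ have spherical average at most 2, where $\ell\ge1$ is an integer, and let $O$ be Haar orthogonal. There are constants $c,C>0$ depending only on $C_0$ such that, for $D\ge3$ and $\ell\le c\sqrt D$,*
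$$\mathrm{Var}\int F(O\zeta)\,\varpi(d\zeta)\le C\ell/\sqrt D .$$

*Proof.* Expand $F=\sum_kF_k$ in spherical harmonics, with norms taken under the uniform probability measure. By the Funk–Hecke formula, the variance equals
$$\sum_{k\ge1}\|F_k\|_2^2\iint P_k(\zeta\cdot\zeta')\,\varpi(d\zeta)\varpi(d\zeta'),$$
where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$.

Laplace's formula states that $P_k(t)=\mathbb E(t+i\sqrt{1-t^2}\,\theta_1)^k$, with $\theta$ uniform on the unit sphere of $\mathbb R^{D-1}$. The double integral is therefore bounded in absolute value by
$$m_k=\iint\mathbb E\min(1,|\zeta\cdot\zeta'|+|\theta_1|)^k\,\varpi(d\zeta)\varpi(d\zeta')\le(C_1k/D)^{k/2},$$
and $m_k$ is nonincreasing in $k$.

For $j\ge2$, we have $\|F_k\|_j\le(j-1)^{k/2}\|F_k\|_2$. This is the Gaussian hypercontractive inequality (Nelson, 1973) for the homogeneous harmonic extension of $F_k$, after dividing out the radial factor, whose $L^j$ norm is at least its $L^2$ norm.

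For $k\le\ell$, take $j=2\ell/k$ with conjugate exponent $j'$. Then $\|F\|_{j'}\le2e^{k/2}$ and $\|F_k\|_2^2\le\|F\|_{j'}\|F_k\|_j$. It follows that $\|F_k\|_2^2\le4(2e\ell/k)^k$. For the remaining terms, $\sum_{k>\ell}\|F_k\|_2^2\le2e^\ell$. The variance is thus at most
$$4\sum_{k=1}^\ell\Big(\frac{2e\ell\sqrt{C_1}}{\sqrt{kD}}\Big)^k+2\Big(\frac{e^2C_1\ell}D\Big)^{\ell/2}\le\frac{C\ell}{\sqrt D}.\qquad∎$$

**Lemma 5** (reverse hypercontractivity; Borell, 1982; see Mossel et al., 2006). *Let $\xi,\xi'$ be standard Gaussian vectors whose coordinate pairs $(\xi_i,\xi_i')$ are independent and jointly Gaussian, with correlations in $[0,\varrho]$, where $\varrho<1$. For measurable $f,g$ with values in $[0,1]$,*
$$\mathbb E[f(\xi)g(\xi')]\ge\{\mathbb Ef(\xi)\,\mathbb Eg(\xi')\}^{1/(1-\varrho)} .$$

## References

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* 39.

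Austin, T. (2018). Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* 128.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Breusch, T. S. and Pagan, A. R. (1979). A simple test for heteroscedasticity and random coefficient variation. *Econometrica* 47.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* 22.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4. arXiv:1009.1706.

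Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* 46.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proc. 43rd ACM STOC*.

Kotekal, S. and Kundu, S. (2025). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Li, Z. and Yao, J. (2019). Testing for heteroscedasticity in high-dimensional regressions. *Econometrics and Statistics* 9.

Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* 2.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. E. and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.* 154.

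Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

Shah, R. D. and Bühlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. *J. R. Stat. Soc. B* 80.

Shinkyu, A. (2022). Testing heteroskedasticity in high-dimensional linear regression. arXiv:2210.17339.

Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* 93.

Zhou, J., Venkataramanan, R. and Zou, H. (2026). Precise asymptotics for dense high-dimensional Huber regression under heteroscedasticity. arXiv:2610.20798.

Zhou, J. and Zou, H. (2023). High-dimensional Newey–Powell test via approximate message passing. arXiv:2311.05056.
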